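# Minimax rates and a Lipschitz threshold for discrimination surfaces

Claude

*Autonomous unpublished manuscript*

The discrimination surface of Martos and de Carvalho gives, for each interval of a brain curve, the probability that a diseased participant has a larger asymmetry score than a control. Their consistency theorems assume bounded monotone score fields with continuous marginal distribution functions. We determine what each concave modulus of continuity of these functions delivers. Under a Lipschitz modulus, the empirical surface converges uniformly at the root-$n$ rate. Under any other modulus, if arbitrarily short intervals are admitted, there are monotone fields for which the empirical marginals, surface, and interval of maximal discrimination are all inconsistent. A rounded estimator is nevertheless minimax, and we find its rate, up to constants, for every modulus. For scores that are integrals of squared curves, and intervals whose length is bounded below, we find a second minimax rate, which the empirical surface attains. Under logarithmic moduli this rate can beat, by a power of $n$, the best rate for the marginals or the Youden index. The negative results require the constant multiplying the modulus to be large enough.

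**KEYWORDS**

area under the curve, Glivenko-Cantelli theorem, Mann-Whitney statistic, minimax lower bound, modulus of continuity, monotone random field

## 1 | INTRODUCTION

Locating the part of a curve on which two populations differ most requires comparisons over a continuum of regions. In a study of brain asymmetry in schizophrenia, Martos and de Carvalho [1] attach a score to each interval and compare the groups through the area under the ROC curve of that score. The resulting function of the interval is their discrimination surface. They state a Glivenko-Cantelli theorem for monotone score fields, and deduce consistency of the empirical surface and of the interval of maximal discrimination (IMD). No rates are given. Their later work [2] develops Bayesian inference for a related target.

The closest general results are sufficient conditions for root-$n$ behavior. Kuelbs et al [3] prove a central limit theorem for the marginal empirical distribution functions of a process, and show that it fails for Brownian motion tied down at zero. Ossiander [4] gives a bracketing condition, and Birgé and Massart [5] study the slower rates that arise when entropy integrals diverge. For Mann-Whitney and related rank processes, Clémençon et al [6,7] obtain uniform root-$n$ bounds under Vapnik-Chervonenkis type conditions, which monotone fields need not satisfy. To our knowledge, neither a sharp consistency condition nor matching lower bounds were available for the model of [1].

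In this article, we quantify the continuity assumption of [1] by an arbitrary concave modulus $\omega$ and obtain three results.

1. Over all monotone fields and all intervals, the empirical surface is consistent if and only if $\omega$ is Lipschitz. In particular, Theorems 1 and 2 of [1] do not hold as stated.
2. Over monotone fields, the marginals, the surface, and the discrimination lost in estimating the IMD share an explicit minimax rate $s_n$.
3. Over integral scores, with interval lengths bounded below, the marginals still have rate $s_n$. The surface and the lost discrimination have another explicit rate $r_n$, which can be polynomially smaller.

The last result shows that the additivity of integral scores, which the assumptions of [1] discard, has statistical value. It also shows that bounding the error of the surface by the uniform errors of the marginals cannot, in general, give the right rate.

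Section 2 sets up the model, Section 3 states the results, and Section 4 comments on their scope. All proofs are in Appendices A.1 to A.4.

## 2 | DESCRIPTION OF THE MODEL

### 2.1 | Scores and surfaces

Let $T=\{(a,b):0\le a<b\le1\}$. A *monotone field* is a random differentiable function $Y:T\to[0,1]$ that is nonincreasing in $a$ and nondecreasing in $b$. This is assumption A1 of [1], with the bound on the scores normalized to 1. The motivating case is the *integral score*
$$Y(t)=\int_a^b\Delta(x)^2\,dx,\qquad t=(a,b),\tag{1}$$
where the continuous random curve $\Delta$ is the difference between the left and right brain curves.

We observe two independent iid samples of fields, of sizes $n_D,n_{\bar D}\ge2$, from the diseased and control populations. Write $F_t(y)=P\{Y(t)\le y\}$, and $\hat F_t$ for its empirical version, adding a group subscript when needed. The discrimination surface and its empirical version are
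$$\Lambda(t)=P\{Y_D(t)>Y_{\bar D}(t)\},\qquad \hat\Lambda(t)=\frac1{n_Dn_{\bar D}}\sum_{i,k}I\{Y_{Di}(t)>Y_{\bar Dk}(t)\}.$$
The IMD maximizes $|\Lambda-1/2|$, and its estimate $\hat t=(\hat a,\hat b)$ is any maximizer of $|\hat\Lambda-1/2|$. We also consider $\mathrm{YI}(t)=\sup_y|F_{Dt}(y)-F_{\bar Dt}(y)|$, the two-sided form of the Youden surface suggested in Section 6 of [1].

For distribution functions $F,G$, put $A(F,G)=\int(1-F)\,dG=\int G(y-)\,dF(y)$, so that $\Lambda(t)=A(F_{Dt},F_{\bar Dt})$. Changing one argument at a time gives
$$|A(\tilde F,\tilde G)-A(F,G)|\le\sup|\tilde F-F|+\sup|\tilde G-G|.\tag{2}$$

### 2.2 | Classes of laws and risks

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive, and $\omega(h)/h$ is nonincreasing. Hence $\omega(h)\ge\min(h,1)$, and $\omega(ch)\le c\,\omega(h)$ for $c\ge1$. We call $\omega$ *Lipschitz* if $\omega(h)/h$ is bounded.

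For $\delta\in[0,1/2]$, let $T_\delta=\{t\in T:b-a\ge\delta\}$, so that $T_0=T$. Given $L\ge1$, let $\mathscr M$ be the class of laws of monotone fields such that
$$|F_t(y)-F_{t'}(y')|\le L\,\omega(h),\qquad h=\max(|a-a'|,|b-b'|,|y-y'|),\tag{3}$$
for all $t,t'\in T_\delta$ and $y,y'\in\mathbb R$. Let $\mathscr I\subset\mathscr M$ consist of the laws of integral scores.

If $\delta>0$, every jointly continuous $F$ satisfies (3) for some $\omega$, by compactness. The class $\mathscr I$ is empty for $\delta=0$, because integral scores tend to zero as the interval shrinks. Assumption A2 of [1] also asks that each $F_t$ be strictly increasing on $[0,1]$. We do not impose this on either class.

From now on, $\|\cdot\|$ is the supremum over $t\in T_\delta$ (and over $y$, where present), and maximizers are taken over $T_\delta$. For a class $\mathscr C$, define minimax risks $\mathcal R_F(\mathscr C)$, $\mathcal R_{\rm YI}(\mathscr C)$, $\mathcal R_\Lambda(\mathscr C)$, and $\mathcal R_{\rm IMD}(\mathscr C)$ through the respective losses
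$$\|\tilde F_D-F_D\|+\|\tilde F_{\bar D}-F_{\bar D}\|,\qquad\|\widetilde{\rm YI}-{\rm YI}\|,\qquad\|\tilde\Lambda-\Lambda\|,\qquad\|\Lambda-\tfrac12\|-|\Lambda(\tilde t)-\tfrac12|.$$
Each risk is the infimum over all estimators of the largest expected loss over pairs of laws in $\mathscr C$. The last loss is the discrimination given up by reporting the interval $\tilde t$. Expectations of suprema are outer expectations where necessary.

## 3 | LIMITS ON ESTIMATING DISCRIMINATION SURFACES

### 3.1 | Consistency of the empirical surface

**Theorem 1.**

1. *Let $\delta\in[0,1/2]$ and suppose $\omega(h)\le Kh$ for all $h$. For a sample of size $n$ from a law in $\mathscr M$, we have $E\|\hat F-F\|\le Cn^{-1/2}$, with $C$ depending only on $KL$, and $\|\hat F-F\|\to0$ a.s. Consequently, for laws in $\mathscr M$, $E\|\hat\Lambda-\Lambda\|\le C(n_D^{-1/2}+n_{\bar D}^{-1/2})$ and $\|\hat\Lambda-\Lambda\|\to0$ a.s.*

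2. *Let $\delta=0$ and $L\ge5$, and suppose $\omega$ is not Lipschitz. There are two laws in $\mathscr M$, with $C^\infty$ paths and marginals strictly increasing on $[0,1]$, for which $\Lambda$ and $|\Lambda-1/2|$ have the unique maximizer $(0,1)$ and the following holds a.s. For every $n_D$, $\|\hat F_D-F_D\|\ge4/5$, and as $n_D,n_{\bar D}\to\infty$,*
$$\liminf\|\hat\Lambda-\Lambda\|\ge1/3,\qquad\hat b-\hat a\to0.$$

The laws in part 2 meet every assumption of [1]. The argument in [1] partitions the unit square and evaluates the field at the corners of the cells. Near the diagonal, some of these corners lie outside $T$.

Our counterexample exploits this gap. Each participant has low scores on very short intervals inside a random open set that is dense but has small measure, like Dvoretzky's random arcs [8] when their lengths are summable. Any finite number of such sets have an interval in common.

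### 3.2 | Minimax rates for monotone fields

For $j\ge0$, put $h_j=2^{-2^j}$ and $w_j=\omega(h_j)$. Define
$$s_n=\frac1{\sqrt n}\sum_{j:\,2^j\le nw_j}2^{j/2}\sqrt{w_j},\qquad r_n=\frac1{\sqrt n}\sum_{j:\,2^j\le n}2^{j/2}\,w_j.\tag{4}$$
For $n\ge2$, each sum runs over a range $0\le j\le J$. Each rate is at least $1/(2\sqrt n)$, because $w_0\ge1/2$.

Inconsistency can be removed by rounding. For a sample of size $n$, let $J$ be the last index in $s_n$. Define $\check F_t(y)$ by evaluating $\hat F$ after rounding $a$ and $y$ down, and $b$ up, to multiples of $h_{J+1}$. Each $\check F_t$ is a distribution function. Set $\check\Lambda(t)=A(\check F_{Dt},\check F_{\bar Dt})$, and estimate YI and the IMD by plugging in.

**Theorem 2.** *There is an absolute constant $L_0$ such that, for every modulus $\omega$, every $\delta\in[0,1/2]$, and every $L\ge L_0$,*
$$\mathcal R_F(\mathscr M)\asymp\mathcal R_{\rm YI}(\mathscr M)\asymp\mathcal R_\Lambda(\mathscr M)\asymp\mathcal R_{\rm IMD}(\mathscr M)\asymp s_{n_D}+s_{n_{\bar D}}.$$
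*The implied constants depend only on $L$. The rounded estimators attain these rates.*

The upper bound is a standard chaining argument. The main content is that the whole chaining sum, and not only its largest term, is a lower bound for every estimator.

### 3.3 | Minimax rates for integral scores

**Theorem 3.** *Let $\delta\in(0,1/2]$ and let $m\ge1$ be an integer. There is $L_0=L_0(\delta,m)$ such that, for every modulus $\omega$ and every $L\ge L_0$:*

1. *$\mathcal R_\Lambda(\mathscr I)\asymp\mathcal R_{\rm IMD}(\mathscr I)\asymp r_{n_D}+r_{n_{\bar D}}$, and $\hat\Lambda$ and $\hat t$ attain this rate.*
2. *$\mathcal R_F(\mathscr I)\asymp\mathcal R_{\rm YI}(\mathscr I)\asymp s_{n_D}+s_{n_{\bar D}}$.*

*The implied constants depend only on $L$, $\delta$, and $m$. The lower bounds persist if the curves are required to be $C^\infty$, with $1/2\le\Delta\le1$ and $|\Delta^{(k)}|\le1$ for $k\le m$.*

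Thus no smoothing of $\hat\Lambda$, including the kernel smoothing proposed in [1], improves its worst-case rate over $\mathscr I$. Also, $r_n\ge\omega(2^{-n})/\sqrt2$, so the rate can be arbitrarily slow.

The integral of $1/\{h\sqrt{\log(1/h)}\}$ over $[h_{j+1},h_j]$ is a constant multiple of $2^{j/2}$. In the setting of Theorem 3, the surface therefore has a root-$n$ minimax rate if and only if
$$\int_0^{1/2}\frac{\omega(h)}{h\sqrt{\log(1/h)}}\,dh<\infty.$$
This has the form of Fernique's condition for Gaussian processes [9]. For the marginals and the Youden surface, the necessary and sufficient condition is the same with $\sqrt\omega$ in place of $\omega$.

**Example 1. (Logarithmic moduli)** For $\alpha>0$, let $\omega(h)=\{1+\log(1/h)/(1+\alpha)\}^{-\alpha}$ on $(0,1]$. Then $w_j\asymp2^{-\alpha j}$, and (4) gives the following orders.

| | $\alpha<1/2$ | $\alpha=1/2$ | $1/2<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
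|---|---|---|---|---|---|
| $r_n$ | $n^{-\alpha}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $s_n$ | $n^{-\alpha/(1+\alpha)}$ | $n^{-1/3}$ | $n^{-\alpha/(1+\alpha)}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |

For $1/2<\alpha<1$, the empirical surface of integral scores converges at the parametric rate over $\mathscr I$, although no estimator of the marginals does.

## 4 | DISCUSSION

The results separate two difficulties. The first comes from short intervals. For general monotone fields, it defeats the empirical surface even under Hölder continuity of any order below one, and rounding removes it. Our counterexample is not an integral score, and it says nothing against the data analysis in [1].

The second difficulty comes from tightly clustered scores, and no estimator avoids it. It arises only under moduli weaker than Hölder, since otherwise both rates in (4) are $n^{-1/2}$. Where it does arise, the Mann-Whitney surface of integral scores can be much easier to estimate than the Youden surface.

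Two questions are not addressed here. The rounding mesh depends on $\omega$, so an adaptive choice would be useful. Also, our rates for the IMD concern lost discrimination. Rates for its endpoints would need assumptions on the shape of $\Lambda$ near its extremum.

## REFERENCES

1. Martos G, de Carvalho M. Discrimination surfaces with application to region-specific brain asymmetry analysis. *Stat Med*. 2018. doi:10.1002/sim.7611.
2. de Carvalho M, Martos G. Uncovering regions of maximum dissimilarity on random process data. arXiv:2209.05569; 2022.
3. Kuelbs J, Kurtz T, Zinn J. A CLT for empirical processes involving time-dependent data. *Ann Probab*. 2013;41:785-816.
4. Ossiander M. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann Probab*. 1987;15:897-919.
5. Birgé L, Massart P. Rates of convergence for minimum contrast estimators. *Probab Theory Relat Fields*. 1993;97:113-150.
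6. Clémençon S, Lugosi G, Vayatis N. Ranking and empirical minimization of U-statistics. *Ann Stat*. 2008;36:844-874.
7. Clémençon S, Limnios M, Vayatis N. Concentration inequalities for two-sample rank processes with application to bipartite ranking. arXiv:2104.02943; 2021.
8. Dvoretzky A. On covering a circle by randomly placed arcs. *Proc Natl Acad Sci USA*. 1956;42:199-203.
9. Fernique X. Continuité des processus gaussiens. *C R Acad Sci Paris*. 1964;258:6058-6060.
10. van der Vaart AW. *Asymptotic Statistics*. Cambridge UK: Cambridge University Press; 1998.
11. Diaconis P, Graham RL. Spearman's footrule as a measure of disarray. *J R Stat Soc Ser B*. 1977;39:262-268.
12. Boedihardjo MT. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666; 2024.
13. Tsybakov AB. *Introduction to Nonparametric Estimation*. New York: Springer; 2009.
14. McDiarmid C. On the method of bounded differences. *Surveys in Combinatorics*. Cambridge UK: Cambridge University Press; 1989:148-188.

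## APPENDIX A

For $z=(a,b,y)\in T_\delta\times[0,1]$, write $\mathcal E(z)=\{Y(a,b)\le y\}$. If $h$ is a negative power of 2, let $[z]_h$ be obtained by rounding $a,y$ down and $b$ up to multiples of $h$. Then $[z]_h\in T_\delta\times[0,1]$ and $\mathcal E([z]_h)\subset\mathcal E(z)$. There are at most $(1+1/h)^3$ rounded points.

Throughout, $\varphi$ is a fixed nondecreasing $C^\infty$ function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. When checking (3), we may assume that the distance $h$ is at most 1.

We use two standard facts about an empirical measure $P_n$ [10, Theorem 19.4, Lemma 19.33, Corollary 19.35].

- If a class of events has finite $L_2(P)$ bracketing numbers $N_{[\,]}(u)$, then $\sup|P_n-P|\to0$ a.s., and $E\sup|P_n-P|\le Cn^{-1/2}\int_0^1\{1+\log N_{[\,]}(u)\}^{1/2}du$.
- For $N$ events, each of probability at most $p$,
$$E\max|P_n-P|\le C\left\{\sqrt{p\log(2N)/n}+\log(2N)/n\right\}.\tag{A1}$$

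### A.1 | Proof of Theorem 1

*Part 1.* Fix a mesh $h$ and a rounded point $z_0=(a_0,b_0,y_0)$. Put $y_1=y_0+h$, and let $Q$ be the set of $t\in T_\delta$ that round to $(a_0,b_0)$. For $t_1,\dots,t_k\in Q$ and $E_i=\{Y(t_i)\le y_1\}$, we claim that
$$P(E_1\cup\dots\cup E_k)\le P\{\mathcal E(z_0)\}+2KLh.\tag{A2}$$

Discarding an interval that contains another leaves the union unchanged. We may therefore assume $a_1<\dots<a_k$ and $b_1<\dots<b_k$. The event $\{Y(a_i,b_{i+1})\le y_1\}$ is contained in $E_i\cap E_{i+1}$, so
$$P(E_{i+1}\setminus E_i)\le F_{(a_{i+1},b_{i+1})}(y_1)-F_{(a_i,b_{i+1})}(y_1)\le KL(a_{i+1}-a_i).$$
These bounds sum to at most $KLh$. Also $P(E_1)\le P\{\mathcal E(z_0)\}+KLh$, which proves (A2).

Let $\mathcal E^+$ be the union of $\{Y(t)\le y_1\}$ over a countable dense subset of $Q$. It obeys the same bound. If $[z]_h=z_0$, then $y<y_1$, so continuity of the paths gives $\mathcal E(z_0)\subset\mathcal E(z)\subset\mathcal E^+$.

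The events $\mathcal E(z)$ are thus covered by $(1+1/h)^3$ brackets of $L_2$ size at most $(2KLh)^{1/2}$. The first fact above gives the claims for $\hat F$, and (2) gives those for $\hat\Lambda$.

*Part 2: construction.* Since $\omega(h)/h\to\infty$ as $h\to0$, we can choose $\ell_k>0$ with $\ell_k\le2^{-k}\omega(\ell_k)/90$ for $k\ge1$. As $x/\omega(x)$ is nondecreasing,
$$\min(h,\ell_k)\le2^{-k}\omega(h)/90\quad\text{for all }h.$$
Let $W,U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put
$$\zeta_k(t)=\varphi\Big(\frac{a-U_k}{\ell_k}\Big)\,\varphi\Big(\frac{U_k+3\ell_k-b}{\ell_k}\Big),\qquad X(t)=\prod_{k\ge1}\{1-\zeta_k(t)\}.$$
We have $\zeta_k(t)=0$ when $b-a\ge3\ell_k$, so the product is locally finite on $T$. Hence $X$ is a $C^\infty$ monotone field.

We have $P\{\zeta_k(t)>0\}\le3\ell_k$. Integration over $U_k$ gives $E|\zeta_k(t)-\zeta_k(t')|\le2h$, with $h$ as in (3). This expectation is therefore at most $6\min(h,\ell_k)$. Summing over $k$,
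$$P\{X(t)<1\}\le1/30,\qquad E|X(t)-X(t')|\le\omega(h)/15.\tag{A3}$$

Define
$$\Theta(t)=\frac{1+9X(t)}{10},\qquad q_t(w)=w+\frac{b-a}2\,w(1-w),\qquad Y_D(t)=q_t(W)\,\Theta(t).$$
Let $Y_{\bar D}$ be constant in $t$ and uniform on $[0,1]$. Both are $C^\infty$ monotone fields, and the control law clearly has the stated properties.

*Verification of the assumptions.* The map $q_t$ is an increasing bijection of $[0,1]$. Its inverse is 2-Lipschitz, and $|q_t^{-1}-q_{t'}^{-1}|\le h/2$. If $c$ denotes truncation to $[0,1]$, then $F_{Dt}(y)=E\,q_t^{-1}[c\{y/\Theta(t)\}]$. By (A3),
$$E\big|c\{y/\Theta(t)\}-c\{y'/\Theta(t')\}\big|\le h\,E\{1/\Theta(t)\}+10\,E|\Theta(t)-\Theta(t')|\le\tfrac43h+\tfrac23\omega(h).$$
So (3) holds with $L=5$. Each $F_{Dt}$ is strictly increasing on $[0,1]$, because $P\{\Theta(t)=1\}>0$.

Next, $\Lambda(t)=EY_D(t)=\{1/2+(b-a)/12\}E\Theta(t)$. Therefore
$$-1/60\le\Lambda(t)-1/2\le(b-a)/12,\qquad\Lambda(0,1)=7/12,$$
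and $(0,1)$ is the unique maximizer of both $\Lambda$ and $|\Lambda-1/2|$.

*Inconsistency.* The open set $(0,1)\cap\bigcup_k(U_k+\ell_k,U_k+2\ell_k)$ is a.s. dense in $(0,1)$. The sets of any $n_D$ participants therefore have a common point. On a short enough interval $t$ around that point, all these participants have $X(t)=0$, and hence $Y_D(t)\le1/10$.

At this $t$, $\hat F_{Dt}(1/10)=1$, whereas $F_{Dt}(1/10)\le1/30+1/10<1/5$. Moreover, $\hat\Lambda(t)$ is at most the proportion of controls below $1/10$, which tends to $1/10$. It follows that a.s.
$$\liminf\|\hat\Lambda-\Lambda\|\ge\tfrac12-\tfrac1{60}-\tfrac1{10}>\tfrac13,\qquad\liminf\|\hat\Lambda-\tfrac12\|\ge\tfrac25.$$

On $T_{\delta'}$, with $0<\delta'\le1/2$, only finitely many $\zeta_k$ can be nonzero, so the calculation above shows that $F_D$ is Lipschitz there. By part 1, $\limsup\sup_{T_{\delta'}}|\hat\Lambda-1/2|\le1/12$ a.s. Thus $\hat t$ eventually lies outside $T_{\delta'}$. Letting $\delta'\to0$ along a sequence gives $\hat b-\hat a\to0$. □

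### A.2 | Auxiliary results

The first lemma replaces the uniform errors in (2) by integrated errors. It is in the spirit of the inequality of Diaconis and Graham [11] between inversions and displacements. Uniform bounds on integrated errors, for linear projections, were obtained by Boedihardjo [12].

**Lemma 1.** *Let $F,G$ be continuous distribution functions, and let $H=(F+G)/2$. For any two empirical distribution functions $\tilde F,\tilde G$,*
$$|A(\tilde F,\tilde G)-A(F,G)|\le2\int\big(|\tilde F-F|+|\tilde G-G|\big)\,dH.$$

*Proof.* A continuous nondecreasing path $(p,q)$ from $(0,0)$ to $(1,1)$ can be parametrized by $s=p+q\in[0,2]$. The function $g(s)=q-p$ is 1-Lipschitz, and the area under the path is $\int q\,dp=\frac12+\frac12\int_0^2g\,ds$.

The path $(F(y),G(y))$ has area $A(F,G)$. Call its function $g$. For the empirical path, list the pooled observations in increasing order, placing those of $\tilde F$ first in ties. Step right for each observation of $\tilde F$ and up for each observation of $\tilde G$, by its mass. This path has area $A(\tilde F,\tilde G)$ and contains every point $(\tilde F(y),\tilde G(y))$. Call its function $\tilde g$.

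Put $s=F(y)+G(y)$, $u=\tilde F(y)-F(y)$, and $v=\tilde G(y)-G(y)$. Then $\tilde g(s+u+v)=g(s)+v-u$, so
$$|\tilde g(s)-g(s)|\le|u+v|+|v-u|\le2(|u|+|v|).$$
Integrate with respect to $d(F+G)$, whose image under $y\mapsto s$ is Lebesgue measure on $[0,2]$. □

All our minimax lower bounds use one scaffold, which hides a weak signal at every scale.

*Nested bumps.* Fix $\delta_0\in(0,1/2]$ and integers $m\ge1$ and $J\ge0$. Put
$$\theta=\frac1{4m+4},\qquad\eta=\frac{\sqrt\theta}4,\qquad N_j=576\lceil h_j^{-\theta}\rceil.$$
Split $[1-\delta_0/2,1]$ into $N_0$ equal cells of level 0, labeled $1,\dots,N_0$. For $1\le j\le J$, split the middle third of each cell of level $j-1$ into $N_j$ equal cells of level $j$, labeled $1,\dots,N_j$.

Take a $C^\infty$ bump with values in $[0,1]$, supported in $(0,1)$ and equal to 1 on the middle third. Let $\psi_{jl}$ be the sum of its rescaled copies on all cells of level $j$ with label $l$. Write $\Sigma=\prod_{j\le J}\{1,\dots,N_j\}$. The following properties hold.

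(P1) There is a Borel map $v:[0,1]\to\Sigma$ such that $\psi_{jl}(x)=0$ for $l\ne v_j(x)$. Moreover, $\psi_{j,v_j(x)}(x)\in\{0,1\}$ for all but at most one $j$.

(P2) For each $\sigma\in\Sigma$, there is $x_\sigma\in[1-\delta_0/2,1]$ with $\psi_{j\sigma_j}(x_\sigma)=1$ for all $j$.

(P3) Any function
$$Z(x)=Z_0+\sum_{j,l}c_{jl}\psi_{jl}(x),\qquad|Z_0|\le1,\quad|c_{jl}|\le2h_j,\tag{A4}$$
has derivatives of orders $0,\dots,m+1$ bounded by a constant depending only on $\delta_0$ and $m$.

The first two follow from the nesting. For (P3), the cells of level $j$ have length $\lambda_j$ with $\lambda_j^{-1}\le(2/\delta_0)\,3456^{j+1}h_j^{-2\theta}$. Thus $h_j\lambda_j^{-(m+1)}\le C^{j+1}h_j^{1/2}$, which is summable.

*Hidden biases.* Each participant carries a uniform variable $W$ on $[0,1]$. Independently of $W$, the participant carries a variable $V$ and bits $\xi_{jl}$ that are conditionally independent given $V$. Let $A_j$ be events determined by $V$, with probabilities $p_j$.

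Under $P_0$, all bits are fair. Under $P_\sigma$, the only change is that each $\xi_{j\sigma_j}$ has conditional mean $1/2+\epsilon_jI(A_j)$. Fields will be fixed functions of these variables. The $n=n_D$ diseased participants follow $P_\sigma$, and the controls follow $P_0$.

The next lemma applies the usual reduction to multiple testing [13] at each level separately, so that the losses add up.

**Lemma 2.** *Suppose $0\le\epsilon_j\le\eta$ and $np_j\epsilon_j^2\le\eta^22^j$. Let $\beta_j\ge0$ have sum $\beta$. Suppose that functions $\Phi_\sigma:T_\delta\to[0,1]$ and points $t_\sigma\in T_\delta$ satisfy*
$$\Phi_\sigma(t_\sigma)\ge\beta,\qquad\Phi_\sigma(a,b)\le12\sum_j\beta_jI\{v_j(b)=\sigma_j\}.\tag{A5}$$
*Then, for all estimators $\tilde t$ and $\tilde\Phi$,*
$$\max_\sigma E_\sigma\{\|\Phi_\sigma\|-\Phi_\sigma(\tilde t)\}\ge\beta/2,\qquad\max_\sigma E_\sigma\|\tilde\Phi-\Phi_\sigma\|\ge\beta/4.$$

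*Proof.* Fix $j$ and the coordinates of $\sigma$ other than $\sigma_j$. Let $Q_l$ be the joint law of the variables of all participants when $\sigma_j=l$. Let $Q_0$ be this law with the bias at level $j$ removed. Then
$$\int\Big(\frac{dQ_l}{dQ_0}\Big)^2dQ_0=(1+4p_j\epsilon_j^2)^n\le e^{\theta2^j/4}\le\frac{N_j}{576}.$$
Write $\tilde t=(\tilde a,\tilde b)$. By the Cauchy-Schwarz and Jensen inequalities,
$$\frac1{N_j}\sum_lQ_l\{v_j(\tilde b)=l\}\le\frac1{N_j}\sum_l\Big[\frac{N_j}{576}\,Q_0\{v_j(\tilde b)=l\}\Big]^{1/2}\le\frac1{24}.$$
Hence the average over $\sigma$ of $E_\sigma\{\Phi_\sigma(t_\sigma)-\Phi_\sigma(\tilde t)\}$ is at least $\beta/2$, which proves the first claim.

For the second, let $\tilde t$ maximize $\tilde\Phi$ over the finite set $\{t_{\sigma'}:\sigma'\in\Sigma\}$. Then $\Phi_\sigma(t_\sigma)-\Phi_\sigma(\tilde t)\le2\|\tilde\Phi-\Phi_\sigma\|$. □

We apply Lemma 2 with $\Phi=|\Lambda-1/2|$ or $\Phi={\rm YI}$. The first choice bounds $\mathcal R_{\rm IMD}$ and $\mathcal R_\Lambda$ from below. The second bounds $\mathcal R_{\rm YI}$, and plugging in shows that $\mathcal R_F\ge\mathcal R_{\rm YI}$. Both choices are unchanged when the groups are interchanged, so it suffices to prove lower bounds in terms of $n=n_D$.

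**Lemma 3.** *Let $\delta_0=\delta>0$. Let $Z$ be a random function of the form (A4), independent of $W$, with $P\{Z(x)\in B\}\le24\,\omega(|B|)$ for all $x$ and all intervals $B$. Put $\chi(x)=\varphi\{2(x-1+\delta)/\delta\}$ and*
$$\Gamma(x)=\frac x2+\kappa x\big[\{1-\chi(x)\}W+\chi(x)Z(x)\big].$$
*For a suitable $\kappa=\kappa(\delta,m)\in(0,1]$, the curve $\Delta=\sqrt{\Gamma'}$ obeys the restrictions in Theorem 3, and its score has a law in $\mathscr I$ whenever $L\ge288/(\kappa\delta)$. On $T_\delta$,*
$$Y(t)=\frac{b-a}2+\kappa\big[\{b-a-b\chi(b)\}W+b\chi(b)Z(b)\big].\tag{A6}$$

*Proof.* By (P3), $\Gamma'-1/2$ and its first $m$ derivatives are uniformly $O(\kappa)$. This gives the restrictions on $\Delta$ for small $\kappa$. Formula (A6) holds because $\chi(a)=0$ on $T_\delta$.

The coefficients of $W$ and $Z(b)$ inside the brackets of (A6) sum to $b-a$, so one of them is at least $\delta/2$. Conditioning on the other variable gives
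$$P\{Y(t)\in B\}\le24\,\omega\{2|B|/(\kappa\delta)\}.$$
Since $|Y(t)-Y(t')|\le2h$, the left side of (3) is at most $P\{|Y(t)-y|\le3h\}\le288\,\omega(h)/(\kappa\delta)$. □

### A.3 | Proof of Theorem 2

Let $J$ be the last index in $s_n$.

*Upper bounds.* Write $z_j=[z]_{h_j}$, so that $\check F(z)=P_n\{\mathcal E(z_{J+1})\}$. The bias is at most
$$Lw_{J+1}<L\,2^{J+1}/n\le2L\sqrt{2^Jw_J/n}\le2Ls_n.$$
The event $\mathcal E(z_{J+1})$ is the disjoint union of $\mathcal E(z_0)$ and the events $\mathcal E(z_{j+1})\setminus\mathcal E(z_j)$ for $0\le j\le J$. There are at most 27 events $\mathcal E(z_0)$. Since $z_{j+1}$ determines $z_j$, there are at most $(1+1/h_{j+1})^3$ differences at step $j$, each of probability at most $Lw_j$.

By (A1), and because $2^j/n\le w_j$ for $j\le J$,
$$E\|\check F-F\|\le2Ls_n+Cn^{-1/2}+C\sum_{j\le J}\left(\sqrt{Lw_j2^j/n}+2^j/n\right)\le C_Ls_n.$$
The bounds for YI and $\Lambda$ follow from the triangle inequality and (2). A maximizer of $|\check\Lambda-1/2|$ loses at most $2\|\check\Lambda-\Lambda\|$ in discrimination.

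*A random function that crosses zero.* Let $V$ have distribution function $\omega$ on $[0,1]$. By subadditivity, $P(V\in B)\le\omega(|B|)$ for every interval $B$. Put $g_j=h_j$ for $j\le J$ and $g_{J+1}=0$. Define
$$A_j=\{g_{j+1}<V\le g_j\},\qquad\epsilon_j=\eta\sqrt{2^j/(nw_j)},$$
$$Z(x)=V-\sum_{j\le J}I(A_j)(g_j+g_{j+1})\sum_l\xi_{jl}\psi_{jl}(x).\tag{A7}$$
This has the form (A4). The conditions on $\epsilon_j$ in Lemma 2 hold, since $p_j\le w_j$ and $2^j\le nw_j$. We record three properties.

First, under $P_0$ and every $P_\sigma$,
$$P\{Z(x)\in B\}\le5\,\omega(|B|).\tag{A8}$$
Indeed, by (P1), $Z(x)$ equals $V$, or one fixed translate of $V$, or $V-g_j-g_{j+1}$ on some $A_j$. The first two cases contribute at most $2\omega(|B|)$. In the third case, the value lies in the block $(-g_j,-g_{j+1}]$. The blocks contained in $B$ correspond to an interval of values of $V$ of length at most $|B|$, and together contribute at most $\omega(|B|)$. At most two other blocks meet $B$, and each contributes at most $\omega(|B|)$.

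Second, up to a null set, $Z(x_\sigma)\le0$ exactly when some $A_j$ occurs and $\xi_{j\sigma_j}=1$. Therefore
$$P_\sigma\{Z(x_\sigma)\le0\}-P_0\{Z(x_\sigma)\le0\}=S,\qquad S:=\sum_jp_j\epsilon_j.\tag{A9}$$
Using $(x-y)/\sqrt x\ge\sqrt x-\sqrt y$ for $x\ge y\ge0$, and summing by parts,
$$S\ge\frac\eta{\sqrt n}\sum_{j\le J}2^{j/2}\left\{\sqrt{\omega(g_j)}-\sqrt{\omega(g_{j+1})}\right\}\ge(1-2^{-1/2})\,\eta\,s_n.\tag{A10}$$

Third, $Z(b)$ involves only the bits $\xi_{j,v_j(b)}$. Coupling these bits shows that the laws of $(W,Z(b))$ under $P_\sigma$ and $P_0$ are at total variation distance at most
$$\sum_jp_j\epsilon_jI\{v_j(b)=\sigma_j\}.\tag{A11}$$

*Lower bounds.* Take $\delta_0=1/2$ and $m=1$. By (P3), there is an absolute $\kappa\in(0,1]$ with $\kappa|Z'|\le1$. Choose $\tau>0$ with $\omega(\tau/\kappa)\le S/8$, and define
$$X(t)=b-a-\tfrac12+\kappa Z(b),\qquad Y(t)=\tfrac12W+\tfrac12\varphi\{X(t)/\tau\}.$$
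This is a monotone field. Since $|X(t)-X(t')|\le3h$, conditioning on $Z$ and then using (A8) gives
$$|F_t(y)-F_{t'}(y')|\le2h+\int P\{|X(t)-\tau u|\le3h\}\,\varphi'(u)\,du\le(2+30/\kappa)\,\omega(h).$$
So all these laws belong to $\mathscr M$ when $L\ge L_0=2+30/\kappa$.

Let $t_\sigma=(x_\sigma-1/2,x_\sigma)\in T_\delta$. At this point, replacing $\varphi(X/\tau)$ by $I\{Z(x_\sigma)>0\}$ changes a score only if $\kappa V<\tau$, an event of probability at most $S/8$. After the replacement, each score is a mixture of the uniform laws on $[0,1/2]$ and $[1/2,1]$, and (A9) shows that the surface takes the value $1/2-S/2$. Hence $|\Lambda(t_\sigma)-1/2|\ge S/4$.

By (2), $|\Lambda(t)-1/2|\le{\rm YI}(t)$, and ${\rm YI}(t)$ is bounded by (A11). Both functions therefore satisfy (A5) with $\beta_j=p_j\epsilon_j/4$. Lemma 2 and (A10) complete the proof. □

### A.4 | Proof of Theorem 3

In the proof of part 1, $J$ is defined by $2^J\le n<2^{J+1}$.

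*Part 1: upper bounds.* Let $H_t=(F_{Dt}+F_{\bar Dt})/2$, which satisfies (3). By Lemma 1, it suffices to show that either sample, of size $n$, satisfies
$$E\sup_t\int|\hat F_t-F_t|\,dH_t\le C_Lr_n.\tag{A12}$$
The bound for $\hat t$ then follows, since its loss is at most $2\|\hat\Lambda-\Lambda\|$.

Define $e_i(t)\in L_1(0,1)$ by $e_i(t)(u)=I\{Y_i(t)\le H_t^{-1}(u)\}$. Almost everywhere, this is the indicator of $(R_i(t),1)$, where $R_i(t)=H_t\{Y_i(t)\}$. The integral in (A12) is the $L_1$ norm of $n^{-1}\sum_i\{e_i(t)-Ee_i(t)\}$. By symmetrization, the left side of (A12) is at most $2E\sup_t\|M(t)\|_1$, where
$$M(t)=\frac1n\sum_i\varepsilon_ie_i(t)$$
and the $\varepsilon_i$ are independent random signs.

Condition on the sample, and put $\rho(t,t')^2=n^{-1}\sum_i|R_i(t)-R_i(t')|^2$. Both $\|e_i(t)-e_i(t')\|_1$ and $\|e_i(t)-e_i(t')\|_2^2$ equal $|R_i(t)-R_i(t')|$. The triangle inequality and a second-moment bound therefore give
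$$\|M(t)-M(t')\|_1\le\rho(t,t'),\qquad E_\varepsilon\|M(t)-M(t')\|_1\le\sqrt{\rho(t,t')/n}.\tag{A13}$$

Changing $\varepsilon_i$ changes this norm by at most $c_i=2|R_i(t)-R_i(t')|/n$. By the bounded differences inequality [14], the centered norm is sub-Gaussian with variance proxy $\sum_ic_i^2/4=\rho(t,t')^2/n$. For any $N$ pairs at distance at most $\rho_0$, it follows that
$$E_\varepsilon\max\|M(t)-M(t')\|_1\le\sqrt{\rho_0/n}+\rho_0\sqrt{2\log N/n}.\tag{A14}$$

We now use additivity. Let $\bar\Gamma(x)=n^{-1}\sum_i\int_0^x\Delta_i^2$, which takes values in $[0,1]$. Partition $[0,1]^4$ into $h_j^{-12}$ cubes of side $h_j^3$. Classify $t\in T_\delta$ by the cube containing $(a,b,\bar\Gamma(a),\bar\Gamma(b))$, and let $\pi_jt$ be a fixed representative of its class. For $t'=\pi_jt$,
$$\frac1n\sum_i|Y_i(t)-Y_i(t')|\le|\bar\Gamma(a)-\bar\Gamma(a')|+|\bar\Gamma(b)-\bar\Gamma(b')|\le2h_j^3.$$
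So at most a fraction $2h_j^2$ of the scores move by more than $h_j$. For all the others, (3) gives $|R_i(t)-R_i(t')|\le Lw_j$. Since $h_j\le w_j$, we obtain $\rho(t,\pi_jt)\le2Lw_j$.

Decompose
$$M(t)=M(\pi_0t)+\sum_{j<J}\{M(\pi_{j+1}t)-M(\pi_jt)\}+\{M(t)-M(\pi_Jt)\}.$$
The first term ranges over at most $2^{12}$ points, each with expected norm at most $n^{-1/2}$. Step $j$ involves at most $h_j^{-36}$ pairs, at distance at most $4Lw_j$. The last term has norm at most $2Lw_J$, by (A13). Thus (A14) yields
$$E_\varepsilon\sup_t\|M(t)\|_1\le\frac{C_L}{\sqrt n}\Big\{1+\sum_{j<J}\big(\sqrt{w_j}+2^{j/2}w_j\big)\Big\}+2Lw_J.$$
Finally, $2\sqrt{w_j}\le2^{-j/2}+2^{j/2}w_j$ and $w_J\le\sqrt2\,r_n$. This proves (A12).

*Part 1: lower bounds.* For $i\ge0$, let $\gamma_i$ be the smallest solution of $\omega(\gamma_i)=2^{-i}$. Then $\gamma_0\le1$ and, by concavity, $\gamma_{i+1}\le\gamma_i/2$. Let $V=(d_i)_{i\ge1}$ be independent fair bits, and put $Z_0=\sum_{i\ge1}\gamma_id_i$.

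Distinct strings of the first $i$ digits give partial sums at least $\gamma_i$ apart, and the remaining sum lies in $[0,\gamma_i]$. An interval $B$ with $\gamma_{i+1}<|B|\le\gamma_i$ is therefore compatible with at most three such strings. Hence $P(Z_0\in B)\le3\cdot2^{-i}$, which gives
$$P(Z_0\in B)\le6\,\omega(|B|).\tag{A15}$$
The bound is trivial for $|B|>\gamma_0$.

Let $i(j)$ be the least $i\ge1$ with $2^{-i}\le w_j$. Then $2^{-i(j)}\ge w_j/2$ and $\gamma_{i(j)}\le h_j$. For each value taken by $i(j)$ on $\{0,\dots,J\}$, keep the largest $j$ with that value. Call the set of kept indices $\mathcal K$.

Take every $A_j$ to be the sure event, put $\epsilon_j=\eta\sqrt{2^j/n}$, and define
$$Z(x)=Z_0+\sum_{j\in\mathcal K}\gamma_{i(j)}\sum_l(\xi_{jl}-d_{i(j)})\,\psi_{jl}(x).$$
This has the form (A4), and the conditions on $\epsilon_j$ in Lemma 2 hold. Set $\beta_j=2^{-i(j)}\epsilon_j$ for $j\in\mathcal K$, and $\beta_j=0$ otherwise. Summing a geometric series over each group of indices with a common $i(j)$ gives
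$$\beta=\sum_j\beta_j\ge\eta\,r_n/7.\tag{A16}$$

By (P1), under $P_0$ the variable $Z(x)$ is a sum $\sum_i\gamma_id_i(x)$ with independent digits, all but at most one of which are fair bits. Fixing one digit of $Z_0$ at most doubles the bound (A15). Conditioning on the exceptional digit thus gives
$$P_0\{Z(x)\in B\}\le12\,\omega(|B|).\tag{A17}$$
Moreover, $dP_\sigma/dP_0\le\prod_j(1+2\epsilon_j)\le e^{7\eta}<2$. So Lemma 3 applies under $P_0$ and every $P_\sigma$, and produces integral scores with laws in $\mathscr I$.

It remains to check (A5) for $\Phi=|\Lambda-1/2|$. At $t_\sigma=(0,x_\sigma)\in T_\delta$, the score (A6) is an increasing affine function of $Z(x_\sigma)$, all of whose digits are binary. Ties have probability zero, so the first differing digit decides the comparison of two participants. Since the digits of a control are fair,
$$\Lambda(t_\sigma)=\sum_{i\ge1}2^{-i}P_\sigma\{d_i(x_\sigma)=1\}=\tfrac12+\beta.$$

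Now take any $t\in T_\delta$. If $b<1-\delta/2$, no bit $\xi_{jl}$ enters the score, and $\Lambda(t)=1/2$. Otherwise $\chi(b)=1$, and (A6) gives
$$\Lambda(t)=E_\sigma\,\Psi\{Z(b)-(a/b)(W-W')\},$$
where $W'$ is the uniform variable of the control and $\Psi$ is the distribution function of $Z(b)$ under $P_0$.

Among the bits $\xi_{jl}$, only those with $j\in\mathcal K$ and $l=v_j(b)$ enter this expression. Flipping one of them moves $Z(b)$ by at most $\gamma_{i(j)}$, and so changes the integrand by at most $12\cdot2^{-i(j)}$, by (A17). Removing the bias at level $j$ therefore changes $\Lambda(t)$ by at most $12\beta_jI\{v_j(b)=\sigma_j\}$. With all biases removed, the value is $1/2$. This proves (A5), and Lemma 2 and (A16) finish part 1.

*Part 2.* The upper bounds follow from Appendix A.3, since $\mathscr I\subset\mathscr M$.

For the lower bounds, take $\delta_0=\delta$ and apply Lemma 3 to the function (A7), as (A8) permits. At $t_\sigma=(0,x_\sigma)$, we have $Y(t_\sigma)\le x_\sigma/2$ exactly when $Z(x_\sigma)\le0$. So ${\rm YI}(t_\sigma)\ge S$, by (A9).

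By (A6), $Y(t)$ is a function of $(W,Z(b))$, so ${\rm YI}(t)$ is bounded by (A11). Hence (A5) holds with $\beta_j=p_j\epsilon_j$, and Lemma 2 and (A10) give the result. □
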